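\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof of the Twelve-Vertex Theorem\\ for the Sensitivity of Interval Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a strictly proper real interval plant, with denominator of fixed degree, under negative unity feedback. Wang showed that if the four closed-loop Kharitonov polynomials are Hurwitz, then the largest $H^\infty$ norm of the sensitivity function is attained at one of twelve specified Kharitonov plants. We give a short, self-contained proof. It works at one frequency at a time and rests on a first-derivative test and the positivity of a Wronskian.
\end{abstract}

\section{Introduction}

Kharitonov's theorem \cite{Khar} decides the Hurwitz stability of a real interval polynomial family of fixed degree from four of its members. Similar finite tests exist for performance. Results involving the sixteen plants formed from the Kharitonov numerators and denominators were obtained by Chapellat, Dahleh and Bhattacharyya \cite{CDB} for the $H^\infty$ norm, and by Hollot and Tempo \cite{HT} for the Nyquist envelope. Wang \cite{Wang} proved that twelve of the sixteen suffice for the sensitivity function $f/(f+g)$ of a robustly stable unity feedback loop around a strictly proper interval plant $g/f$, with $\deg f$ fixed.

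The only proof of the twelve-vertex theorem known to us is that of \cite{Wang}, which also appears in \cite[Section 5]{Wang2}. It uses Rouch\'e's theorem to convert a norm bound into robust stability of the complex families $g+(1+\delta e^{j\theta})f$. Their value sets are octagons, whose vertices are listed according to the signs of the frequency and of $\arg(1+\delta e^{j\theta})$. A phase-rate identity \cite{Ran} shows that the origin crosses no edge as the frequency varies, and the stability statement is then converted back into a norm bound.

The proof given here needs neither the octagons nor a robust stability test for these complex families. We fix a frequency and take the worst plant there. If its sensitivity exceeds one in modulus, a first derivative shows that the values of its numerator and denominator lie on corresponding sides of their Kharitonov rectangles. The four choices of side account for exactly the twelve plants. A Wronskian then shows that one of these plants takes the same sensitivity value somewhere in the closed right half plane, and the maximum modulus principle finishes the argument. That principle and the continuity of polynomial roots are the only outside theorems used.

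Several ingredients are borrowed. The rectangles are due to Dasgupta \cite{Das}. Lemma 2.1 is the Wronskian argument by which Elsinger, Stefan and Welters \cite{ESW} prove Kharitonov's theorem, with complex multipliers allowed; it has precursors in the monotone phase proof \cite{MAD} and the Bezoutian proofs \cite{WT,OO}. The polynomials $g+cf$ and the role of the inequality $\Re c>0$ come from \cite{Wang}. Our contribution is to replace the analysis of the value set by the optimality condition of Lemma 2.2, after which that Wronskian argument is all that is needed.

\section{Main Results}

Let $0\le m<n$, and consider the real interval families
\[
K_g=\Big\{\sum_{l=0}^m b_ls^l : \underline{b}_l\le b_l\le\overline{b}_l\Big\},\qquad
K_f=\Big\{\sum_{l=0}^n a_ls^l : \underline{a}_l\le a_l\le\overline{a}_l\Big\}.
\]
As in \cite{Wang}, every member of $K_f$ has degree $n$, that is, $0\notin[\underline{a}_n,\overline{a}_n]$. Any of the intervals may be a single point. A polynomial is \emph{Hurwitz} if all its roots have negative real part. We write $j=\sqrt{-1}$ and $\|S\|_\infty=\sup_{\omega\in\mathbb R}|S(j\omega)|$.

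The extreme even and odd parts of $K_f$ are
\begin{align*}
E_1&=\underline{a}_0+\overline{a}_2s^2+\underline{a}_4s^4+\cdots, &
O_1&=\underline{a}_1s+\overline{a}_3s^3+\underline{a}_5s^5+\cdots,\\
E_2&=\overline{a}_0+\underline{a}_2s^2+\overline{a}_4s^4+\cdots, &
O_2&=\overline{a}_1s+\underline{a}_3s^3+\overline{a}_5s^5+\cdots.
\end{align*}
For real $x,y\in[1,2]$ put
\[
f_{xy}=E_1+(x-1)(E_2-E_1)+O_1+(y-1)(O_2-O_1)\in K_f,
\]
and define $g_{xy}\in K_g$ in the same way. Integer indices give the Kharitonov polynomials, numbered as in \cite{Wang}.

Let $\omega\ge0$ and $f\in K_f$. Comparing term by term gives
\[
E_1(j\omega)\le\Re f(j\omega)\le E_2(j\omega),\qquad
\Im O_1(j\omega)\le\Im f(j\omega)\le\Im O_2(j\omega).
\]
So the set $K_f(j\omega)$ of all values $f(j\omega)$ is a rectangle with sides parallel to the axes, and it is swept out by $f_{xy}(j\omega)$. Its left and right sides are given by $x=1,2$, and its lower and upper sides by $y=1,2$. The same holds for $K_g$, and for the interval family $K_f+K_g$ with the polynomials $f_{xy}+g_{xy}$.

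The twelve vertex pairs of \cite{Wang} are those that agree in at least one index:
\[
V=\{(g_{i_1k_1},f_{i_2k_2}) : i_1,k_1,i_2,k_2\in\{1,2\},\ \ i_1=i_2\text{ or }k_1=k_2\}.
\]
Thus the omitted index strings $(i_1k_1i_2k_2)$ are $(1122)$, $(2211)$, $(1221)$ and $(2112)$.

\bigskip
\noindent{\bf Lemma 2.1}

Let $p_{xy}=p+xq_1+yq_2$ for $x,y\in[1,2]$, where $p$ is a complex polynomial and each of $q_1,q_2$ is a complex multiple of an even or an odd real polynomial. If the four corners $p_{11},p_{12},p_{21},p_{22}$ are nonconstant and Hurwitz, then no $p_{xy}$ has a root on the imaginary axis.

\medskip
\noindent Proof: Fix $\omega\in\mathbb R$ and consider the real quadratic form
\[
W(h)=\Re\big[h'(j\omega)\,\overline{h(j\omega)}\big]
\]
on complex polynomials $h$. (It is the Wronskian, in $\omega$, of the real and imaginary parts of $h(j\omega)$.) If $h$ is Hurwitz with roots $r_1,\dots,r_d$, $d\ge1$, then
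\[
W(h)=|h(j\omega)|^2\sum_{l=1}^d\Re\frac{1}{j\omega-r_l}>0.
\]
If $h$ is an even or an odd real polynomial, then one of $h(j\omega)$, $h'(j\omega)$ lies in $\mathbb R$ and the other in $j\mathbb R$, so $W(\lambda h)=|\lambda|^2W(h)=0$ for all $\lambda\in\mathbb C$.

Hence the coefficients $W(q_1)$ and $W(q_2)$ of $x^2$ and $y^2$ in $W(p_{xy})$ vanish, and $W(p_{xy})$ is affine in each of $x,y$ separately. It is positive at the four corners, so it is positive on the whole square. In particular $p_{xy}(j\omega)\ne0$. \hfill$\Box$

\bigskip
\noindent{\bf Lemma 2.2}

Let $A,B\subset\mathbb C$ be closed rectangles, possibly degenerate, with sides parallel to the axes and $0\notin A+B$. Suppose that $(u,v)$ maximizes $|u/(u+v)|$ over $A\times B$, and that the maximum exceeds $1$. Then $u$ and $v$ lie on corresponding sides of $A$ and $B$: both left, both right, both lower or both upper.

\medskip
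\noindent Proof: Put $c=-v/u$ and $z=1/(u+v)$. Then $|1-c|=|(u+v)/u|<1$, so $\Re c>0$. Differentiation gives
\begin{equation}\label{diff}
d\log\Big|\frac{u}{u+v}\Big|=\Re\Big(\frac{du}{u}-\frac{du+dv}{u+v}\Big)=-\Re(cz\,du)-\Re(z\,dv).
\end{equation}
Since
\[
\Re(cz)\,\Re z+\Im(cz)\,\Im z=|z|^2\,\Re c>0,
\]
either the real parts or the imaginary parts of $cz$ and $z$ have the same nonzero sign. So there is a direction $\xi\in\{1,-1,j,-j\}$ with $\Re(cz\xi)<0$ and $\Re(z\xi)<0$. By (\ref{diff}), a small move of $u$ alone, or of $v$ alone, in the direction $\xi$ increases $|u/(u+v)|$. By maximality, each of these moves leaves the rectangle. Thus $u$ and $v$ both lie on the side facing $\xi$. \hfill$\Box$

\bigskip
We can now prove Wang's theorem.

\bigskip
\noindent{\bf Theorem 2.1} \cite{Wang}

Let $K_g,K_f$ be as above, with $m<n$ and $0\notin[\underline{a}_n,\overline{a}_n]$, and suppose that $f_{ik}+g_{ik}$ is Hurwitz for $i,k=1,2$. Then $f+g$ is Hurwitz for all $f\in K_f$, $g\in K_g$, and
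\[
\max_{g\in K_g,\ f\in K_f}\Big\|\frac{f}{f+g}\Big\|_\infty
=\max_{(g,f)\in V}\Big\|\frac{f}{f+g}\Big\|_\infty .
\]

\medskip
\noindent Proof: All members of $K_f$ and $K_g$ are real, so only frequencies $\omega\ge0$ need be considered.

Stability is Kharitonov's theorem, which follows from Lemma 2.1 as in \cite{ESW}. Each value $(f+g)(j\omega)$ equals some $(f_{xy}+g_{xy})(j\omega)$, and this is nonzero by the lemma. The family $K_f+K_g$ is convex, has constant degree and contains a Hurwitz polynomial. By continuity of the roots, all its members are Hurwitz.

Let $\gamma$ be the maximum over $V$. Then $\gamma\ge1$, since $f/(f+g)\to1$ at infinity. Fix $\omega\ge0$, and let $\mu$ be the maximum of $|u/(u+v)|$ over $u\in K_f(j\omega)$ and $v\in K_g(j\omega)$, attained at $(u,v)$. Since $V\subset K_g\times K_f$, it suffices to prove that $\mu\le\gamma$. We may therefore assume that $\mu>1$.

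Put $c=-v/u$, so that $v+cu=0$ and $|1-c|=1/\mu$; in particular $c\ne0$. By Lemma 2.2, $u$ and $v$ lie on corresponding sides of their rectangles. Hence, for some $i\in\{1,2\}$, one of the two families
\[
g_{ix}+cf_{iy}\qquad\text{or}\qquad g_{xi}+cf_{yi}\qquad(x,y\in[1,2])
\]
has a member that vanishes at $j\omega$. Both families have the form required in Lemma 2.1, because only odd parts vary in the first and only even parts in the second. Their members have degree $n$, and their corners come from pairs in $V$. So the lemma yields a pair $(\hat g,\hat f)\in V$ for which $\hat g+c\hat f$ is not Hurwitz.

Let $s_0$ be a root of $\hat g+c\hat f$ with $\Re s_0\ge0$. Then
\[
(1-c)\hat f(s_0)=\hat f(s_0)+\hat g(s_0)\ne0 .
\]
The function $\hat f/(\hat f+\hat g)$ is analytic and bounded in the closed right half plane, so the maximum modulus principle gives
\[
\mu=\frac1{|1-c|}=\Big|\frac{\hat f(s_0)}{\hat f(s_0)+\hat g(s_0)}\Big|
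\le\Big\|\frac{\hat f}{\hat f+\hat g}\Big\|_\infty\le\gamma . \tag*{$\Box$}
\]

\section{Conclusions}

Wang's twelve-vertex theorem follows, under its original hypotheses, from two short calculations at a single frequency. The proof also explains the number twelve. Whenever the worst sensitivity at a frequency exceeds one in modulus, the worst numerator and denominator values lie on corresponding sides of their rectangles. The four discarded plants are those that pair opposite corners, and opposite corners share no side.

\begin{thebibliography}{99}

\bibitem{Khar} V. L. Kharitonov, Asymptotic stability of an equilibrium position of a family of systems of linear differential equations, \emph{Differentsial'nye Uravneniya} 14 (1978), 2086--2088.

\bibitem{CDB} H. Chapellat, M. Dahleh and S. P. Bhattacharyya, Robust stability under structured and unstructured perturbations, \emph{IEEE Trans. Automat. Control} 35 (1990), 1100--1108.

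\bibitem{HT} C. V. Hollot and R. Tempo, On the Nyquist envelope of an interval plant family, \emph{IEEE Trans. Automat. Control} 39 (1994), 391--396.

\bibitem{Wang} L. Wang, $H^\infty$ performance of interval systems, arXiv:math/0211013, 2002.

\bibitem{Wang2} L. Wang, Robust performance of a class of control systems, arXiv:math/0202241, 2002.

\bibitem{Ran} A. Rantzer, Stability conditions for polytopes of polynomials, \emph{IEEE Trans. Automat. Control} 37 (1992), 79--89.

\bibitem{Das} S. Dasgupta, Kharitonov's theorem revisited, \emph{Systems Control Lett.} 11 (1988), 381--384.

\bibitem{ESW} J. Elsinger, A. Stefan and A. Welters, Kharitonov's theorem with degree drop: a Wronskian approach, arXiv:2502.14754, 2025.

\bibitem{MAD} R. J. Minnichelli, J. J. Anagnost and C. A. Desoer, An elementary proof of Kharitonov's stability theorem with extensions, \emph{IEEE Trans. Automat. Control} 34 (1989), 995--998.

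\bibitem{WT} J. C. Willems and R. Tempo, The Kharitonov theorem with degree drop, \emph{IEEE Trans. Automat. Control} 44 (1999), 2218--2220.

\bibitem{OO} A. Olshevsky and V. Olshevsky, Kharitonov's theorem and Bezoutians, \emph{Linear Algebra Appl.} 399 (2005), 285--297.

\end{thebibliography}

\end{document}
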